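\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[margin=2.4cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\HH}{\mathbb H}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\no}[1]{\lVert #1\rVert_1}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\begin{center}\Large\bf
The best stability constant for real measurements\\ of quaternion signals
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
A real matrix recovers all sparse quaternion signals by $\ell_1$ minimization exactly when it recovers all sparse real signals. We show that the best constant in the error estimate for non-sparse signals behaves differently. It can stay bounded on real signals while it tends to infinity on complex ones. The complex constant does control the quaternion one, quadratically, and the exponent two is optimal. These facts come from a converse of the stable null space theorem, which is sharp up to a constant factor when the number of measurements is proportional to the sparsity.
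\end{abstract}

\section{Introduction}

In compressed sensing a signal $x$ with $n$ entries is estimated from $m$ measurements $\Phi x$ by solving
\begin{equation}\label{bp}
\min\no z\quad\text{subject to}\quad\Phi z=\Phi x.
\end{equation}
Let $\sigma_s(x)$ be the $\ell_1$ distance from $x$ to the vectors with at most $s$ nonzero entries. The reconstruction is called stable if, for every $x$ and every solution $z$ of \eqref{bp},
\begin{equation}\label{stab}
\no{z-x}\le C\,\sigma_s(x).
\end{equation}
The usual route to this estimate goes through the smallest number $\rho$ such that
\begin{equation}\label{nsp}
\no{h_S}\le\rho\no{h_{S^c}}\qquad\text{for all }h\in\ker\Phi,\ \#S\le s.
\end{equation}
If $\rho<1$, then \eqref{stab} holds with $C=2\kappa$, where $\kappa=(1+\rho)/(1-\rho)$; see \cite[Theorem 4.12]{FR}.

Bade\'nska and B{\l}aszczyk \cite{BB} proved \eqref{stab} for quaternion signals and real matrices with restricted isometry constant $\delta_{2s}<1/3$. They estimated the constant numerically and suspected that their formula was not sharp. Better sufficient conditions can be imported from the real case, because $\rho$ is the same for real and complex vectors (Foucart and Gribonval \cite{FG}), and even for vectors with entries in any Euclidean space (Lai and Liu \cite{LL}). For example, the condition $\delta_{2s}<1/\sqrt2$ of Cai and Zhang \cite{CZ} applies to quaternions. Guarantees obtained in this way do not distinguish between the algebras.

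We ask whether the \emph{best} constant in \eqref{stab} distinguishes between them. For a fixed real matrix, denote it by $C_1,C_2,C_3,C_4$ for real, complex, pure quaternion and quaternion signals, respectively. Then $C_1\le C_2\le C_3\le C_4\le2\kappa$, and the question calls for inequalities in the other direction.

The converse results known to us do not provide them. The equivalence in \cite[Theorem 4.14]{FR} tests an error estimate on all feasible vectors, whether or not they solve \eqref{bp}. The necessary condition $\no h\le C\sigma_{2s}(h)$ on $\ker\Phi$, due to Cohen, Dahmen and DeVore \cite{CDD}, applies to arbitrary decoders and gives no bound on $\kappa$.

Our main results, Theorems \ref{real} and \ref{main}, state that every real matrix with $0<\rho<1$ satisfies
\begin{equation}\label{summary}
C_1\ge s\min\Big\{\frac{\kappa}{4m},\,1\Big\},\qquad
C_2\ge\frac{s}{18}\min\Big\{\frac\kappa m,\sqrt{\frac\kappa m}\Big\}.
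\end{equation}
For $m$ proportional to $s$ these bounds have the orders $\min\{\kappa,s\}$ and $\min\{\kappa,\sqrt{s\kappa}\}$. One family of matrices attains both orders, for every $s$ and every $\kappa\ge3$. In this regime, then, the four constants are comparable as long as $\kappa\le s$. Beyond that point the real constant may stop growing, while the other three cannot.

The first inequality rests on an exchange of coordinates. For the second we construct a badly reconstructed complex signal from an equilibrium of a game with three players. Its square root reflects the curvature of the unit disc, which is also responsible for the distinction between sharp and strong minima in group-sparse recovery \cite{FNT}.

Section 2 collects the facts about certificates and null spaces that we need. Sections 3 and 4 prove the two inequalities in \eqref{summary}. Section 5 contains the examples. Besides the family just mentioned, they show that $C_4$ can be of order $C_3^2$, that the dependence on $m$ cannot be removed, and that the second inequality fails for quaternion matrices.

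\section{Certificates and the null space property}

Let $E_d$ be the Euclidean space $\R^d$. We identify $E_1,E_2,E_3,E_4$ with $\R$, $\mathbb C$, the pure quaternions and $\HH$. A matrix $\Phi\in\R^{m\times n}$ acts on $E_d^n$ componentwise. We put $\no x=\sum_l|x_l|$ and $\ip{x,y}=\sum_l\ip{x_l,y_l}\in\R$. The vector $x_S$ agrees with $x$ on $S$ and vanishes elsewhere, $e_j$ is a standard basis vector, and
$$\gamma_S(h)=\no{h_{S^c}}-\no{h_S}.$$
Every solution of \eqref{bp} is called a reconstruction of $x$. The number $C_d$ is the least constant for which \eqref{stab} holds for all $x\in E_d^n$ and all their reconstructions.

In Sections 2--4 we assume that $s\ge1$, $\ker\Phi\ne\{0\}$ and $\rho<1$. The last condition is necessary for $C_1<\infty$. It implies that any $2s$ columns are independent, so $2s\le m$.

\begin{definition}
A certificate is a vector $w=\Phi^T\lambda$, $\lambda\in E_d^m$, with $|w_l|\le1$ for all $l$. Put $R(w_l)=\{tw_l:t\ge0\}$ if $|w_l|=1$, and $R(w_l)=\{0\}$ otherwise. We say that $w$ certifies $z$ if $z_l\in R(w_l)$ for all $l$.
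\end{definition}

By the optimality condition for convex programs, a feasible $z$ solves \eqref{bp} if and only if some certificate certifies it. Note that $\ip{w,h}=0$ whenever $\Phi h=0$. The next lemma is known; the averaging argument comes from \cite{LL}.

\begin{lemma}\label{basic}
Let $\#S\le s$. Every $h\in E_d^n$ with $\Phi h=0$ satisfies $\no h\le\kappa\gamma_S(h)$, and in particular $\no{h_S}\le\frac12\no h$. Every reconstruction $z$ of $x$ satisfies
\begin{equation}\label{cone}
\gamma_S(z-x)\le2\no{x_{S^c}}.
\end{equation}
Moreover, $1\le C_1\le C_2\le C_3\le C_4\le2\kappa$.
\end{lemma}
\begin{proof}
Apply \eqref{nsp} to the real null vector $(\ip{h_l,u})_l$ and average over unit vectors $u\in E_d$. This gives \eqref{nsp} for $h$, which is equivalent to the first claim. For $h=z-x$ we have
$$\no x\ge\no z\ge\no{x_S}-\no{h_S}+\no{h_{S^c}}-\no{x_{S^c}}.$$
This proves \eqref{cone}, and hence $C_d\le2\kappa$. A certificate with values in $E_d$ is also one with values in $E_{d+1}$, so $C_d\le C_{d+1}$. Finally, a nonzero null vector is reconstructed as $0$, so $C_1\ge1$.
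\end{proof}

The following two lemmas produce test signals for \eqref{stab}.

\begin{lemma}\label{test}
If $w\in E_d^n$ is a certificate, $\Phi h=0$ and $\#S\le s$, then
$$\no h\le C_d\sum_{l\notin S}\dist\big(h_l,R(w_l)\big).$$
\end{lemma}
\begin{proof}
Let $z_l$ be the point of $R(w_l)$ nearest to $h_l$. Then $z$ is a reconstruction of $x=z-h$, and the sum equals $\no{x_{S^c}}\ge\sigma_s(x)$.
\end{proof}

\begin{lemma}\label{linear}
Let $\#S\le s$, let $\xi_i\in E_d$, $i\in S$, be unit vectors, and let $b\in E_d^n$ vanish on $S$. The function
$$\Psi(z)=\sum_{i\in S}\ip{\xi_i,z_i}+\no{z_{S^c}}$$
attains its minimum on $\{z:\Phi z=\Phi b\}$. If $z$ is a minimizer, then $z_{S^c}$ has a certificate equal to $\xi$ on $S$, and $\no{z-b}\le C_d\no b$.
\end{lemma}
\begin{proof}
For null vectors $h$ we have $\Psi(b+h)\ge\no h/\kappa-\no b$, so a minimizer $z$ exists. Some subgradient of $\Psi$ at $z$ has the form $\Phi^T\lambda$, and this is the required certificate. Thus $z_{S^c}$ is a reconstruction of $b-z_S$, and \eqref{stab} gives the estimate.
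\end{proof}

The number of measurements will enter only through the next observation.

\begin{lemma}\label{extreme}
There are a nonzero real null vector $h$ and a set $S$ with $\#S=s$ such that, for each $1\le k\le s$, the $k$ largest moduli of the entries of $h_{S^c}$ sum to at least $\frac{k\kappa}{2m}\gamma_S(h)$.
\end{lemma}
\begin{proof}
Choose $h\ne0$ and $S$, $\#S=s$, with equality in \eqref{nsp}. Then $h_{S^c}$ has the least $\ell_1$ norm among the vectors $u$ supported on $S^c$ with $\Phi u=-\Phi h_S$. This linear program has a solution with at most $m$ nonzero entries, and we replace $h_{S^c}$ by it. It remains to note that $\no{h_{S^c}}\ge\frac12\no h=\frac\kappa2\gamma_S(h)$.
\end{proof}

\section{Stable reconstruction of real signals}

\begin{theorem}\label{real}
If $C_1\le s$, then $\kappa\le4\frac msC_1$. Consequently, the first inequality in \eqref{summary} holds.
\end{theorem}
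\begin{proof}
Put $k=\lfloor s/C_1\rfloor$, so that $s/(2C_1)\le k\le s$. Let $h$ be a real null vector, $\#S=s$, and let $T\subset S^c$ have $k$ elements. We claim that
\begin{equation}\label{exchange}
\no{h_T}\le\gamma_S(h).
\end{equation}
By Lemma \ref{extreme} this gives $\kappa\le2m/k$, which proves the theorem.

Apply Lemma \ref{linear} with $b=h_T$ and with signs satisfying $\xi_ih_i=|h_i|$. The vector $b-h$ is feasible, so a minimizer $z$ obeys
$$\gamma_S(z)\le\Psi(z)\le\Psi(b-h)=\gamma_S(h)-\no b.$$
The null vector $u=z-b$ has $\no u\le C_1\no b$. Let $T'\subset S$ index the $k$ entries of $u$ on $S$ with the smallest moduli. Then
$$2\no{u_{T'}}\le\frac{2k}s\no{u_S}\le\frac ks\no u\le\no b.$$
Now exchange $T'$ for $T$, that is, put $S'=(S\setminus T')\cup T$. Since $u=z$ outside $T$ and $\no{u_T}\ge\no b-\no{z_T}$, we obtain
\begin{align*}
0\le\gamma_{S'}(u)&=\no{z_{(S\cup T)^c}}-\no{u_T}-\no{z_S}+2\no{u_{T'}}\\
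&\le\gamma_S(z)-\no b+2\no{u_{T'}}\le\gamma_S(h)-\no b.
\end{align*}
This is \eqref{exchange}.
\end{proof}

When $C_1>s$ we have $k=0$ and there is nothing to exchange. Theorem \ref{circuit} will show that a restriction of this order is necessary.

\section{Stable reconstruction of complex and quaternion signals}

To go further we need a complex certificate together with real null vectors that are almost aligned with it. Maximizing a linear functional over the certificates would give multipliers normal to the unit circle. The proof below needs multipliers whose real and imaginary parts have equal size, even at points close to $\pm1$. We obtain them from a fixed point theorem.

\begin{lemma}\label{game}
Let $\#S=s$, $\xi\in\{-1,1\}^S$ and $j\notin S$. There exist a complex certificate $w=f+\mathbf ig$ equal to $\xi$ on $S$, numbers $\nu_l\ge0$ for $l\notin S$, and vectors $p,q\in\R^n$ such that
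\begin{equation}\label{eq1}
\Phi p=0,\qquad\Phi q=\Phi e_j,\qquad\sum_{l\notin S}\nu_l|g_l|\le g_j,
\end{equation}
and, for all $l\notin S$,
\begin{equation}\label{eq2}
|p_l|,|q_l|\le\nu_l,\qquad p_lf_l=\nu_l|f_l|,\qquad\nu_l=0\ \text{ unless }\ |w_l|=1.
\end{equation}
\end{lemma}
\begin{proof}
Let $V\subset\R^n$ be the row space of $\Phi$. By \eqref{nsp}, the functional $h_{S^c}\mapsto-\sum_{i\in S}\xi_ih_i$, $h\in\ker\Phi$, is well defined and has norm at most $\rho$ with respect to $\ell_1$. The Hahn--Banach theorem therefore gives $f^0\in V$ equal to $\xi$ on $S$, with $|f^0_l|\le\rho$ off $S$.

Fix $L>2/(1-\rho)$ and consider three problems, in which all sums run over $S^c$:
\begin{itemize}
\item minimize $\sum\nu_l|f_l|$ over $f\in V\cap[-2,2]^n$ equal to $\xi$ on $S$;
\item minimize $\sum\nu_l|g_l|-g_j$ over $g\in V\cap[-2,2]^n$ vanishing on $S$;
\item maximize $\sum\nu_l(f_l^2+g_l^2-1)$ over $\nu\in[0,L]^{S^c}$.
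\end{itemize}
The feasible sets are nonempty, compact and convex. The map assigning to $(f,g,\nu)$ the product of the three solution sets has nonempty convex values and a closed graph. By Kakutani's theorem \cite{K} such a map has a fixed point, as in Nash's proof of the existence of equilibria \cite{N}. Let $(f,g,\nu)$ be one.

Comparison with $f^0$ and with $0$ gives
$$\sum\nu_l|f_l|\le\rho\sum\nu_l,\qquad\sum\nu_l|g_l|\le g_j\le2.$$
If $\nu_l>0$, the third problem forces $f_l^2+g_l^2\ge1$, and so $|f_l|+|g_l|\ge1$. Adding the two inequalities we get $(1-\rho)\sum\nu_l\le2$. Hence $\nu_l<L$ for every $l$, and the third problem now forces $f_l^2+g_l^2\le1$. Thus $w=f+\mathbf ig$ is a certificate, and $|w_l|=1$ whenever $\nu_l>0$.

In particular, the restriction to $[-2,2]^n$ is inactive in the first two problems. Their optimality conditions provide subgradients $\alpha_l,\beta_l\in[-1,1]$ of the absolute value at $f_l,g_l$ such that the vectors $(\nu_l\alpha_l)_{l\notin S}$ and $(\nu_l\beta_l)_{l\notin S}-e_j$ are orthogonal to $\{v\in V:v_S=0\}$. The orthogonal complement of this space is $\ker\Phi+\R^S$. We can therefore put $p_l=\nu_l\alpha_l$ and $q_l=\nu_l\beta_l$ off $S$, and choose the entries on $S$ so that $p$ and $q-e_j$ are null vectors.
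\end{proof}

\begin{theorem}\label{main}
If $C_2\ge s$, then $\kappa\le324\,m\,(C_2/s)^2$. Consequently, the second inequality in \eqref{summary} holds.
\end{theorem}
\begin{proof}
The case $C_2<s$ of \eqref{summary} follows from Theorem \ref{real}, so let $C=C_2\ge s$. Take a real null vector $h$, a set $S$ with $\#S=s$, and $j\notin S$ with $h_j=1$. Put $\gamma=\gamma_S(h)$ and $\theta=\sqrt{2\gamma}$. By Lemma \ref{extreme} with $k=1$, it suffices to show that $\gamma\ge s^2/(162C^2)$. Suppose, to the contrary, that
\begin{equation}\label{small}
\theta<\frac s{9C}\le\frac19.
\end{equation}

Choose signs with $\xi_ih_i=-|h_i|$ on $S$ and apply Lemma \ref{game}. Since $0=\ip{f,h}\le\gamma-(1-f_j)$, we have
\begin{equation}\label{angle}
f_j\ge1-\gamma,\qquad\sum_{l\notin S}\nu_l|g_l|\le g_j\le\sqrt{1-f_j^2}\le\theta.
\end{equation}
By \eqref{eq2}, each of the numbers $p_lf_l$ and $(p_l\pm q_l)f_l$, $l\notin S$, is nonnegative. We will combine this with the elementary identity
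\begin{equation}\label{ray}
\dist\big(t,R(w_l)\big)=|t|\,|g_l|\qquad\text{if }t\in\R,\ tf_l\ge0,\ |w_l|=1.
\end{equation}

First we estimate $M=\sum\nu_l$. Lemma \ref{test}, \eqref{angle} and \eqref{ray} give $\no p\le C\theta$. From $\ip{f,p}=0$ it follows that $\sum\nu_l|f_l|\le\no{p_S}\le C\theta/2$. Since $|f_l|+|g_l|\ge1$ whenever $\nu_l>0$,
\begin{equation}\label{mass}
2M\le(C+2)\theta\le3C\theta<s/3.
\end{equation}

Assume that $s\ge2$. Consider the null vector $v=p-q+e_j$, and put $r=(p-q)_{S^c}$. As $f_j>0$, we have $r_j\ge0$. Thus $v_j\ge1$ and $\no{v_{S^c}}=1+\no r\le1+2M$. The equation $\ip{f,v}=0$ yields
$$\no{v_S}\ge f_j+\sum_{l\notin S}|r_l|\,|f_l|\ge1-\gamma+\no r-2\theta,$$
that is, $\gamma_S(v)\le2\theta+\gamma$. Exchanging any $i\in S$ for $j$, we find
$$0\le\gamma_S(v)-2v_j+2|v_i|,\qquad\text{so}\qquad|v_i|\ge1-\theta-\gamma/2>7/8.$$
Therefore $7s/8<\no{v_S}\le\no{v_{S^c}}<1+s/3$, which is false for $s\ge2$.

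It remains to treat $S=\{i\}$. This time take the null vector $v=p+q-e_j$. From $\ip{f,v}=0$ and \eqref{mass},
$$\xi_iv_i\ge1-\gamma-2M>1/2.$$
In particular $v_i\in R(w_i)$. We apply Lemma \ref{test} with the set $\{j\}$ in place of $S$ and obtain
$$1/2<\no v\le C\sum_{l\ne i,j}2\nu_l|g_l|\le2C\theta<2/9.$$
In both cases \eqref{small} has led to a contradiction.
\end{proof}

Combining the two theorems with $C_4\le2\kappa$, we can compare the algebras directly.

\begin{corollary}\label{compare}
We have
$$C_4\le648\,\frac ms\,C_2\max\Big\{1,\frac{C_2}s\Big\}.$$
If $C_1\le s$, then also $C_4\le8\frac msC_1$.
\end{corollary}

\section{Sharpness of the estimates}

We begin with the family that attains both orders in \eqref{summary}.

\begin{theorem}\label{circuit}
For every $s\ge1$ and $\kappa\ge3$ there is a real $(5s-1)\times5s$ matrix with this value of $\kappa$ and with $\delta_{2s}<3/4$, for which
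\begin{gather*}
\tfrac1{20}\min\{\kappa,s\}\le C_1\le8\min\{\kappa,s\},\\
\tfrac1{90}\min\{\kappa,\sqrt{s\kappa}\}\le C_2\le C_4\le8\min\{\kappa,\sqrt{s\kappa}\}.
\end{gather*}
\end{theorem}
\begin{proof}
Put $\rho=(\kappa-1)/(\kappa+1)\ge1/2$. Let $k\in\R^{5s}$ equal $-\rho/s$ on $S_0=\{1,\dots,s\}$ and $1/(4s)$ elsewhere, and let the rows of $\Phi$ be an orthonormal basis of $k^\perp$. The constant in \eqref{nsp} is then $\rho$. The $3s$ smallest entries of $k$ carry at least $3/20$ of $\|k\|_2^2$, so $\frac3{20}\|x\|_2^2\le\|\Phi x\|_2^2\le\|x\|_2^2$ for $2s$-sparse $x$. After rescaling $\Phi$ we have $\delta_{2s}\le17/23<3/4$.

The lower bounds follow from \eqref{summary}. For the upper bounds, let $z\ne x$ be a reconstruction of $x$ with certificate $w$. After scaling, $h=z-x$ has entries $h_l=k_lu$ with $|u|=1$, and $\no h=1+\rho\le2$. Let $S$ index the $s$ largest entries of $x$.

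If $S\ne S_0$, then $\gamma_S(h)\ge2(\rho/s-1/(4s))\ge1/(2s)$, and \eqref{cone} gives $\no h\le8s\,\sigma_s(x)$. If $S=S_0$, then
$$\sigma_s(x)\ge\frac1{4s}\sum_{l\notin S_0}\dist\big(u,R(w_l)\big).$$
The same bound follows if one of these distances equals $1$. Otherwise $|w_l|=1$ and $c_l=\ip{w_l,u}>0$ for all $l\notin S_0$, while $\ip{w,h}=0$ implies $\sum_{l\notin S_0}(1-c_l)\ge4s(1-\rho)$. For real signals this is impossible, since then $c_l=1$. In general it gives
$$\sigma_s(x)\ge\frac1{4s}\sum_{l\notin S_0}\sqrt{1-c_l^2}\ge\sqrt{\frac{1-\rho}{4s}}.$$
Hence $C_1\le8s$ and $C_4\le\max\{8s,\sqrt{8s\kappa}\}$. Together with $C_4\le2\kappa$ this finishes the proof.
\end{proof}

So no function of $C_1,m,n,s$ bounds $C_2$ or $C_4$. The constants $\kappa$ and $C_d$ of a block diagonal matrix are the maxima of those of its blocks. By adjoining a Gaussian block we obtain the same behaviour for arbitrarily large $n$ with $m=O(s\log(n/s))$.

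The example also bears on the comparison of joint and separate reconstruction, which van den Berg and Friedlander \cite{BF} studied for exactly sparse signals. Reconstructing the four real components of $x\in\HH^n$ one at a time gives an error of at most $2C_1\sigma_s(x)$, by the Cauchy--Schwarz inequality. For the matrices above this is at most $16s\,\sigma_s(x)$, whereas the constant of the quaternion program tends to infinity with $\kappa$.

Next we show that the square in Corollary \ref{compare} is needed, even between consecutive dimensions.

\begin{theorem}\label{square}
Let $s=1$ and $d\in\{2,3\}$. There are real matrices $\Phi_t$ of a fixed size, and a constant $K$, such that $C_d\le K/t$ and $C_{d+1}\ge1/(Kt^2)$ for all sufficiently small $t>0$.
\end{theorem}
\begin{proof}
Let $u_1,\dots,u_{d+1}\in\R^d$ be the unit vertices of a regular simplex centred at $0$. Take a fine finite net of the unit sphere containing $e_1,\dots,e_d$, discard antipodal repetitions, and multiply it by a number $r<1$ close to $1$. We obtain a set $\mathcal N\supset\{re_1,\dots,re_d\}$ such that every matrix $L$ with $|Lv|\le1$ on $\mathcal N$ has operator norm satisfying $\|L\|^2\le1+1/d$. With $c=\sqrt{1-t^2}$, the columns of $\Phi_t$ are
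$$a_0=(1,0),\qquad a_l=(c,tu_l)\quad(1\le l\le d+1),\qquad a_v=(0,v)\quad(v\in\mathcal N).$$

Let $h$ be a null vector. The first row gives $|h_0|\le c\sum_{l=1}^{d+1}|h_l|$. Multiplying $\Phi_th=0$ by $((1-t/2)/c,\,u_l/2)$ or by $(0,v/r^2)$ shows, for small $t$, that
$$|h_j|\le(1-t/4)\sum_{i\ne j}|h_i|\qquad\text{for every column index }j\ne0.$$
Thus $\rho<1$. By \eqref{cone}, the error is at most $16\sigma_1(x)/t$ unless $x_0$ is the largest entry of $x$.

Consider this remaining case, with $x\in E_d^n$, a reconstruction $z$, and $h=z-x$. A certificate of $z$ has the form $w_0=p$, $w_l=cp+tLu_l$, $w_v=Lv$, where $L$ is a $d\times d$ matrix. Suppose that $|w_l|=1$ for all $1\le l\le d+1$. Averaging the squares of these equations gives
$$c^2|p|^2+t^2\|L\|_F^2/d=1,$$
where $\|\cdot\|_F$ is the Frobenius norm. Hence $\|L\|_F^2\ge d$ and $|p|=1-O(t^2)$. Subtracting the average from each equation gives $|L^Tp|=O(t)$. So one singular value of $L$ is $O(t)$, and
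$$\|L\|_F^2\le(d-1)(1+1/d)+O(t^2)<d,$$
a contradiction. Consequently $z_l=0$, and $|h_l|\le\sigma_1(x)$, for some $1\le l\le d+1$.

The first row and \eqref{cone} give $\sum_{v\in\mathcal N}|h_v|\le\gamma_{\{0\}}(h)\le2\sigma_1(x)$. Multiplying $\Phi_th=0$ by $(0,u_l-u_{l'})$ we get $|h_l-h_{l'}|\le4\sigma_1(x)/t$ for $1\le l'\le d+1$. It follows that $C_d=O(1/t)$.

In dimension $d+1$ the columns themselves form a certificate, $w_j=a_j$. It certifies the vector with entries $z_l=a_l/(d+1)$, $1\le l\le d+1$, and zeros elsewhere. Let $x_0=c^2a_0$, let $x_v=t^2a_v/(dr^2)$ for $v=re_1,\dots,re_d$, and let the other entries of $x$ vanish. Then
$$\sum_ja_jz_j^T=\operatorname{diag}(c^2,t^2/d,\dots,t^2/d)=\sum_ja_jx_j^T,$$
so $z$ is a reconstruction of $x$. Finally, $\no{z-x}\ge1$ and $\sigma_1(x)\le t^2/r$.
\end{proof}

For $s=1$ and bounded $C_2$, Theorem \ref{main} gives $\kappa=O(m)$. This order is attained as well.

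\begin{theorem}\label{cube}
Let $s=1$. For every $m\ge3$ there is a real matrix with $m$ rows such that $C_4\le10^4$ and $\kappa\ge m/3$.
\end{theorem}
\begin{proof}
For $\varepsilon\in\{-1,1\}^m$ put $c(\varepsilon)=(1-\eta(\sum_i\varepsilon_i)^2)^{1/2}$, where $\eta>0$ is so small that $c_*=\min c(\varepsilon)\ge\max\{1-1/m,\,1-1/800\}$. The columns are the vectors $\varepsilon/c(\varepsilon)$, one from each antipodal pair. Multiplying $\Phi h=0$ by $\varepsilon/m$ gives $\rho\le(1-2/m)/c_*<1$. The relation $(m-2)\mathbf1=\sum_i(\mathbf1-2e_i)$ gives $\rho\ge c_*(1-2/m)\ge1-3/m$. Thus $\kappa\ge m/3$.

Fix any column, label it $0$, and call its sign vector $\varepsilon^0$. Let $z$ be a reconstruction of $x\in E_4^n$ with certificate $w=\Phi^T\lambda$. Write
$$h=z-x,\qquad\tau=\sum_{l\ne0}|x_l|,\qquad Z=\sum_{l\ne0}|z_l|.$$
We first prove that
\begin{equation}\label{contact}
\no h\le3202\,\tau\qquad\text{if }|w_0|=1.
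\end{equation}
Choose a unit vector $u$ with $h_0=-|h_0|u$. Changing signs of columns, and of the corresponding entries, we may assume that $\ip{z_l,u}\ge0$ for $l\ne0$. Label each of these columns by the nonempty set $B$ of rows in which its sign differs from $\varepsilon^0$, and put $Z_i=\sum_{B\ni i}|z_B|$. The $i$-th equation of $\Phi h=0$, paired with $u$, gives $c_*|h_0|\le Z-Z_i+\tau$. Minimality of $z$ gives $Z\le|h_0|+\tau$. Hence
\begin{equation}\label{degree}
Z_i\le Z/800+2\tau\qquad\text{for every }i.
\end{equation}

Define $v_i=\varepsilon^0_i(\lambda_i,\sqrt\eta)\in\R^5$, $v(B)=\sum_{i\in B}v_i$, $p=\sum_iv_i$ and $\pi(B)=\ip{p,v(B)}$. Since $|w_0|=1$, we have $|p|=1$. The certificate inequalities read $|p-2v(B)|\le1$, that is,
$$|v(B)|^2\le\pi(B)\qquad\text{for all sets }B,$$
with equality when $z_B\ne0$. In particular, $\pi$ is a measure giving positive mass to each point.

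Suppose that $Z>0$, and draw $B,B'$ independently with probabilities $|z_B|/Z$. Put $A=B\cap B'$, and let $X$ be the cosine of the angle between $v(B)$ and $v(B')$. The inequality for $B\cup B'$ implies $\ip{v(B),v(B')}\le\ip{v(A),v(B)+v(B')}$, and so
$$X\le\sqrt{\pi(A)/\pi(B)}+\sqrt{\pi(A)/\pi(B')}.$$
With $\mu=\max_iZ_i/Z$ we have $\mathbb E[\pi(A)\mid B]\le\mu\,\pi(B)$, whence $\mathbb EX_+\le2\sqrt\mu$. On the other hand, $X$ is the inner product of two independent, identically distributed unit vectors in $\R^5$. Therefore $\mathbb EX\ge0$ and $\mathbb E|X|\ge\mathbb EX^2\ge1/5$, so $\mathbb EX_+\ge1/10$. We conclude that $\mu\ge1/400$, and \eqref{degree} gives $Z\le1600\tau$. This bound is trivial if $Z=0$. As $\no h\le2(Z+\tau)$, we have proved \eqref{contact}.

Now let $|w_0|<1$, so that $z_0=0$. If $x_0\ne0$, choose $t>0$ such that $\xi=w_0+tx_0$ is a unit vector. Apply Lemma \ref{linear} with $S=\{0\}$ and $b=x_{S^c}$, obtaining $z'$ and a certificate $w'$. Estimate \eqref{contact} for the signal $b-z'_S$ gives $|z'_0|\le3202\tau$. Since $\ip{w_l-w'_l,z_l-z'_l}\ge0$ for $l\ne0$,
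$$0=\ip{w-w',\,h-(z'-b)}\ge t\ip{x_0,x_0+z'_0}.$$
Thus $|x_0|\le3202\tau$, which also holds if $x_0=0$. Therefore $\no h\le2\no x\le10^4\tau$. Taking for $0$ the index of the largest entry of $x$ completes the proof.
\end{proof}

Finally, Theorem \ref{main} depends on the measurements being real. For a quaternion matrix we define $\kappa$ by means of its quaternion null space.

\begin{theorem}
Let $s=1$ and $1/2\le r<1$. The $2\times9$ quaternion matrix with columns $a_0=(1,0)$ and $a_u=(r,u)$, $u\in\{\pm1,\pm\mathbf i,\pm\mathbf j,\pm\mathbf k\}$, satisfies \eqref{stab} on $\HH^9$ with $C=22$, although $\kappa\ge(1+r)/(1-r)$.
\end{theorem}
\begin{proof}
The bound on $\kappa$ follows from $a_1+a_{-1}=2ra_0$. Let $z$ be a reconstruction of $x$ and $h=z-x$. For $l\ne u$ we have $|a_u^*a_l|/|a_u|^2\le\sqrt{1+r^4}/(1+r^2)<5/6$, and hence $\no h\le11\gamma_{\{u\}}(h)$. By \eqref{cone} it remains to consider the case in which $x_0$ is the largest entry.

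The optimality condition gives $p,q\in\HH$ with $|p|\le1$ such that $w_u=rp+\bar uq$ satisfies $|w_u|\le1$ and $z_u\in R(w_u)$. Write $p=|p|\omega$ with $|\omega|=1$, and put $\tau=1-r|p|>0$. Then $\ip{u\omega,q}\le\tau$ for all $u$. The vectors $u\omega$ form an orthonormal basis together with its negatives, so $|q|\le2\tau$. Consequently,
$$\tau\sum_u|z_u|\le\sum_u\ip{z_u,\bar uq}=\sum_u\ip{uz_u,q}=\sum_u\ip{ux_u,q}\le2\tau\sigma_1(x).$$
Thus $\sum_u|h_u|\le3\sigma_1(x)$, and the first row gives $\no h\le6\sigma_1(x)$.
\end{proof}

Theorems \ref{square} and \ref{cube} are proved only for $s=1$. We do not know the optimal dependence on $m/s$ in \eqref{summary} when both $s$ and $m/s$ are large, nor whether $C_4$ is bounded by a function of $C_2$ alone.

\end{document}
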